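\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\benv}{\overleftarrow{\operatorname{env}}}
\newcommand{\fenv}{\overrightarrow{\operatorname{env}}}
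\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\sffamily Exact conditions for the convergence of generalized Bregman envelopes and proximity operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A representative function of a maximally monotone operator induces left and right generalized Bregman envelopes and proximity operators. Burachik, Dao, and Lindstrom proved that, for strictly monotone operators, these envelopes recover the regularized function as the parameter tends to zero. Their left theorem gives weak convergence of the proximal points, and their right theorem is finite-dimensional. We give conditions, involving only the graph of the operator, for weak and for norm convergence on both sides in every reflexive Banach space. They are sufficient for all representatives. At interior points they are necessary for a class that includes the Bregman and Fitzpatrick distances of every proper lower semicontinuous convex function. When only weak convergence holds, we compute the exact asymptotic error for a generic linear objective on a ball. It follows that the right theorem holds in every reflexive space on a dense $G_\delta$ subset of the interior of the domain. In every infinite-dimensional reflexive space, it fails at some point for a suitable Legendre function.
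\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H05; Secondary 46B20, 49J53, 90C25.

\noindent{\bfseries Keywords:} Fitzpatrick function, generalized Bregman distance, local uniform convexity, maximally monotone operator, Moreau envelope, proximity operator, strong convergence.
}

\section{Introduction}

Throughout, $X\neq\{0\}$ is a real reflexive Banach space, $\|\cdot\|$ denotes the norm of both $X$ and $X^*$, and $\Gamma_0(X)$ is the class of proper lower semicontinuous convex functions on $X$.

The envelope of Moreau \cite{Mor62} regularizes a function $\theta$ by minimizing $\theta+\frac1{2\gamma}\|\cdot-\bx\|^2$. Replacing the squared norm by a distance of Bregman \cite{Bre67}, which is not symmetric, produces a left and a right envelope. Their dependence on $\gamma$ in Euclidean spaces was described by Bauschke, Dao, and Lindstrom \cite{BDL18}. Burachik and Mart\'inez-Legaz \cite{BML18} placed Bregman distances in a larger family: each representative function $h$ of a maximally monotone operator $S$ yields two \emph{generalized Bregman distances} (GBDs), $\D^{\flat,h}$ and $\D^{\sharp,h}$; see also \cite{BDL21a}. For $\star\in\{\flat,\sharp\}$, Burachik, Dao, and Lindstrom \cite{BDL21} then studied
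\begin{subequations}\label{e:env}
\begin{align}
\benv^{\star,h}_{\gamma,\theta}(\bx)&:=\inf_{z\in X}\Big(\theta(z)+\frac1\gamma\D^{\star,h}(z,\bx)\Big)\\
\text{and}\quad\fenv^{\star,h}_{\gamma,\theta}(\bx)&:=\inf_{z\in X}\Big(\theta(z)+\frac1\gamma\D^{\star,h}(\bx,z)\Big),
\end{align}
\end{subequations}
together with the corresponding minimizers $s_\gamma$.

Their main results for $\gamma\downarrow0$ assume strict monotonicity of $S$, coercivity, and a domain condition. On the left, for $\theta\in\Gamma_0(X)$ and $\star=\sharp$, the envelope increases to $\theta(\bx)$ and $s_\gamma$ converges \emph{weakly} to $\bx$ \cite[Theorem~4.1]{BDL21}. On the right, the analogous statement is proved when $X$ is \emph{finite-dimensional} and the distance is lower semicontinuous \cite[Theorem~4.2]{BDL21}. The purpose of this paper is to determine exactly when these two restrictions can be removed.

The other related results that we know concern classical Bregman distances. Nonconvex objectives are treated in Euclidean spaces in \cite{KS12,LOC20,TW25}, and left envelopes in Banach spaces in \cite{CKS12}. Total convexity is the standard sufficient condition for passing from small Bregman distances to norm convergence \cite{BR06}; it is compared with uniform convexity at a point in \cite{BIZ03}. We borrow two further ingredients. One is the lower bound for a representative function in terms of the distance to the graph, versions of which appear in \cite{BS99,Car23,CM25,Yan26}. The other is a renorming theorem of De Bernardi and Somaglia \cite{DS23}, which supplies the geometry behind our counterexamples on the right.

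\subsection*{Outline and contributions}

In Section~\ref{s:prelim}, we attach to $S$ and $\bx$ a \emph{limit set} $Z\ni\bx$ and a \emph{defect} $\omega\in[0,+\infty]$. Neither depends on $h$.

Section~\ref{s:env} contains the two main tools. The first converts information about the graph of $S$ into upper bounds for the GBDs, under a regularity condition (Definition~\ref{d:reg}). The second is a Baire category result for linear perturbations.

In Section~\ref{s:asym}, we prove the following, for both sides and both values of $\star$.
\begin{enumerate}
\item If $Z=\{\bx\}$, the conclusions of \cite{BDL21} hold in every reflexive space, with weak convergence of $s_\gamma$. Under regularity this condition is necessary (Theorem~\ref{t:weak}).
\item If $\omega=0$, the convergence is in norm, and neither convexity nor coercivity is needed. Under regularity this condition is necessary too. If $Z=\{\bx\}$ but $\omega>0$, and the distance is lower semicontinuous, then norm convergence fails by a computable amount for a generic linear objective on a ball (Theorem~\ref{t:norm}).
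\end{enumerate}
For right Bregman and Fitzpatrick distances, the two conditions turn out to be weak local uniform convexity and local uniform convexity. For strictly monotone $S$, the first holds on a dense $G_\delta$ subset of $\inte\dom S$. We also obtain a sharp rate on the left, and we show that each of the two restrictions above can be removed for all Legendre kernels only when $\dim X<\infty$. Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

We write $\iota_C$ for the indicator function of a set $C$, $B(x,r)$ for a closed ball, and $\rightharpoonup$ for weak convergence. The abbreviation \emph{lsc} means lower semicontinuous for the norm, and \emph{weakly lsc} is meant sequentially. A function $g$ is \emph{coercive} if $g(x)\to+\infty$, and \emph{supercoercive} if $g(x)/\|x\|\to+\infty$, as $\|x\|\to+\infty$. Its Fenchel conjugate is $g^*$.

Let $S\colon X\rightrightarrows X^*$ be maximally monotone, with graph $\G(S)$. The graph contains the limit of each of its sequences that converges in norm in one component and weakly in the other; we call this \emph{demiclosedness}. We use the following classical facts. The first three apply to $S^{-1}$ as well.
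\begin{enumerate}[label=(F\arabic*)]
\item\label{F:roc} A point of $\dom S$ is interior if and only if $S$ is locally bounded there. If $\inte\dom S\ne\varnothing$, this set is convex and dense in $\dom S$ \cite{Roc69}.
\item\label{F:minty} For every $(x,v)\in X\times X^*$, there is $(a,w)\in\G(S)$ with $\scal{x-a}{w-v}=\|x-a\|^2=\|w-v\|^2$ \cite{SZ04}.
\item\label{F:gen} $S$ is single-valued and norm-to-norm continuous at every point of a dense $G_\delta$ subset of $\inte\dom S$ \cite{Fit77}.
\item\label{F:asp} A continuous convex function on $X^*$ is Fr\'echet differentiable on a dense $G_\delta$ set \cite{Asp68}. At such a point, $\eps_n$-subgradients with $\eps_n\to0$ converge in norm to the derivative (\v Smulian's criterion; see \cite[Section~4.2]{BV10}).
\end{enumerate}

\subsection{Representative functions}

The family $\HH(S)$ consists of the convex lsc functions $h\colon X\times X^*\to\left]-\infty,+\infty\right]$ for which
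\[
L(x,v):=h(x,v)-\scal xv
\]
is nonnegative and vanishes exactly on $\G(S)$. When $S=\partial f$ with $f\in\Gamma_0(X)$, it contains $f\oplus f^*\colon(x,v)\mapsto f(x)+f^*(v)$, and we write $L_f$ for the corresponding $L$. The least member of $\HH(S)$ is the Fitzpatrick function $F_S$ \cite{Fit88}; this means that
\begin{equation}\label{e:fitz}
L(x,v)\ge\sup_{(a,w)\in\G(S)}\scal{x-a}{w-v},
\end{equation}
with equality for $h=F_S$. Combining \eqref{e:fitz} with \ref{F:minty} gives the known estimate
\begin{equation}\label{e:BR}
\delta(x,v)^2\le L(x,v),\quad\text{where}\quad\delta(x,v):=\inf_{(a,w)\in\G(S)}\max\{\|x-a\|,\|v-w\|\}.
\end{equation}
In the other direction, for $(x,v),(a,w)\in\G(S)$ and $t\in[0,1]$, convexity of $h$ yields
\begin{equation}\label{e:comb}
L\big(x+t(a-x),\,v+t(w-v)\big)\le t(1-t)\scal{a-x}{w-v}\le\|t(a-x)\|\,\|w-v\|.
\end{equation}

\subsection{Distances, limit set, and defect}

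For $x,y\in\dom S$, the GBDs are
\[
\D^{\flat,h}(x,y):=\inf_{v\in Sy}L(x,v)\quad\text{and}\quad\D^{\sharp,h}(x,y):=\sup_{v\in Sy}L(x,v),
\]
and they equal $+\infty$ at all other pairs. This is the case $T=S$ of \cite{BDL21}, in which the convergence statements quoted above are proved. For $x\in X$ and $y\in\dom S$, we also put
\[
d^\flat(x,y):=\inf_{v\in Sy}\delta(x,v)\quad\text{and}\quad d^\sharp(x,y):=\sup_{v\in Sy}\delta(x,v),
\]
with the value $+\infty$ when $y\notin\dom S$.

For the rest of the paper, fix $h\in\HH(S)$, $\bx\in\dom S$, $\star\in\{\flat,\sharp\}$, and a side, and set
\[
(\psi,\kappa):=\begin{cases}
\big(\D^{\star,h}(\cdot,\bx),\,d^\star(\cdot,\bx)\big)&\text{on the left},\\
\big(\D^{\star,h}(\bx,\cdot),\,d^\star(\bx,\cdot)\big)&\text{on the right}.
\end{cases}
\]
Statements apply to all four cases unless we say otherwise. By \eqref{e:BR},
\begin{equation}\label{e:kappa}
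\kappa^2\le\psi\quad\text{and}\quad\psi(\bx)=0.
\end{equation}

\begin{definition}
A sequence $(z_n)$ in $X$ is a \emph{test sequence} if $\kappa(z_n)\to0$. The \emph{limit set} $Z$ consists of the weak limits of the weakly convergent test sequences. The \emph{defect} is
\[
\omega:=\sup\Big\{\limsup_{n\to\infty}\|z_n-\bx\|:\ (z_n)\text{ is a test sequence}\Big\}.
\]
\end{definition}

Thus $Z=\{\bx\}$ if and only if all bounded test sequences converge weakly to $\bx$, and $\omega=0$ if and only if all test sequences converge to $\bx$ in norm. For point-to-point $S$, a right test sequence is one for which $Sz_n-Sa_n\to0$ for some $a_n\to\bx$. On the left, we will use the modulus
\[
m_v(t):=\sup\{\|z-\bx\|:(z,w)\in\G(S),\ \|w-v\|\le t\}\qquad(v\in S\bx,\ t>0).
\]

\begin{proposition}[Locating $Z$ and $\omega$]\label{p:Z}
\leavevmode
\begin{enumerate}
\item\label{p:Z1} In the left sharp case, $Z=\{z:S\bx\subseteq Sz\}$, and $\psi=0$ on $Z$.
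\item\label{p:Z2} On the left, if $S\bx=\{v\}$, then $\omega=\lim_{t\downarrow0}m_v(t)$.
\item\label{p:Z3} Suppose that $(v_n)$ has a norm convergent subsequence whenever $(a_n,v_n)\in\G(S)$ and $a_n\to\bx$. Then $Z\subseteq\{z:Sz\cap S\bx\ne\varnothing\}$. If, in addition, $\dim X<\infty$ and $S$ is strictly monotone, then $\omega=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:Z1}: Let $z_n\rightharpoonup z$ be a test sequence and let $v\in S\bx$. Since $\delta(z_n,v)\to0$, demiclosedness gives $v\in Sz$. Conversely, if $S\bx\subseteq Sz$, then $\psi(z)=\kappa(z)=0$, so $z\in Z$.

\ref{p:Z2}: Here $(z_n)$ is a test sequence exactly when there are $(b_n,w_n)\in\G(S)$ with $b_n-z_n\to0$ and $w_n\to v$.

\ref{p:Z3}: In each of the four cases, a test sequence $(z_n)$ provides, for large $n$, points $(a_n,v_n)$ and $(b_n,w_n)$ of $\G(S)$ with $a_n\to\bx$, $b_n-z_n\to0$, and $w_n-v_n\to0$. (On the left $a_n=\bx$, and on the right $b_n=z_n$.) Along a subsequence, $w_n\to v\in S\bx$. If $z_n\rightharpoonup z$, then $v\in Sz$ by demiclosedness.

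Now let $\dim X<\infty$ and $0<c<\omega$. We can arrange that $\|b_n-\bx\|>c$ for all $n$. Put $t_n:=c/\|b_n-\bx\|$ and $y_n:=\bx+t_n(b_n-\bx)$. By \eqref{e:comb}, $L(y_n,v+t_n(w_n-v))\le c\|w_n-v\|\to0$. A cluster point $y$ of $(y_n)$ therefore satisfies $\|y-\bx\|=c$ and $v\in Sy\cap S\bx$. Hence $S$ is not strictly monotone.
\end{proof}

\section{Envelopes and proximity operators}\label{s:env}

\begin{definition}
Let $\theta\colon X\to\left]-\infty,+\infty\right]$ be finite at $\bx$; this is assumed of every objective below. For $\gamma>0$, let
\[
e_\gamma:=\inf_X\big(\theta+\gamma^{-1}\psi\big),
\]
which is the relevant envelope in \eqref{e:env}. The set $P_\gamma$ of minimizers is the value at $\bx$ of the \emph{proximity operator}. We call $\theta$ \emph{prox-bounded} if $e_\mu>-\infty$ for some $\mu>0$. In that case, an \emph{approximate proximal path} is a family $(s_\gamma)_{0<\gamma\le\mu}$ such that
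\[
\eta_\gamma:=\theta(s_\gamma)+\gamma^{-1}\psi(s_\gamma)-e_\gamma\to0\quad\text{as}\quad\gamma\downarrow0.
\]
\end{definition}

Prox-boundedness is plainly necessary for $e_\gamma\to\theta(\bx)$. When it holds, approximate proximal paths exist even if $P_\gamma=\varnothing$, and every selection $s_\gamma\in P_\gamma$ is one. We begin with the usual argument for penalty methods.

\begin{lemma}\label{l:pen}
Let $\theta$ be prox-bounded and let $(s_\gamma)$ be an approximate proximal path. As $\gamma\downarrow0$, $e_\gamma$ increases to a real number $\beta\le\theta(\bx)$, and
\[
\gamma^{-1}\psi(s_\gamma)\to0,\qquad\theta(s_\gamma)\to\beta,\qquad\kappa(s_\gamma)\to0.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\psi\ge0=\psi(\bx)$. For small $\gamma$,
\[
e_{2\gamma}\le\theta(s_\gamma)+\frac{\psi(s_\gamma)}{2\gamma}=e_\gamma+\eta_\gamma-\frac{\psi(s_\gamma)}{2\gamma}.
\]
Since $e_\gamma-e_{2\gamma}\to0$, we get $\gamma^{-1}\psi(s_\gamma)\to0$. The other limits follow from $\eta_\gamma\to0$ and \eqref{e:kappa}.
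\end{proof}

For necessary conditions, we must pass from small values of $\kappa$ to small values of $\psi$.

\begin{definition}\label{d:reg}
We call $\psi$ \emph{regular} if $\bx\in\inte\dom S$ and at least one of the following holds.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $S=\partial f$ with $f\in\Gamma_0(X)$, and $h\le f\oplus f^*$ on $\dom f\times\ran\partial f$.
\item\label{R2} $\dom S=X$, $h$ is bounded on bounded sets, and we are not in the right sharp case.
\item\label{R3} We are on the left, $S\bx=\{v\}$, and $v\in\inte\ran S$.
\end{enumerate}
\end{definition}

Condition \ref{R1} is the one used in \cite[Corollaries~4.1--4.3]{BDL21}; it covers $f\oplus f^*$ and $F_{\partial f}$. Condition \ref{R2} allows operators that are not subdifferentials, and its last clause is immaterial for point-to-point $S$, where $\flat$ and $\sharp$ agree. Condition \ref{R3} places no restriction on $h$.

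Some condition is needed. If $S$ is a compact, injective, positive self-adjoint operator on $\ell^2$ and $h=\scal\cdot\cdot+\iota_{\G(S)}$, then $\psi=\iota_{\{\bx\}}$, although $\omega=+\infty$.

\begin{proposition}[Correcting a test sequence]\label{p:transfer}
Suppose that $\psi$ is regular. Let $(z_n)$ be a test sequence, and let $t_n\in[0,1]$ be such that $y_n:=\bx+t_n(z_n-\bx)$ is bounded. Then there is a sequence $(y_n')$ with
\[
\|y_n'-y_n\|\to0\quad\text{and}\quad\psi(y_n')\to0.
\]
In particular, for every $c\in\left]0,\omega\right[$, there is a sequence $(y_n')$ with $\|y_n'-\bx\|\to c$ and $\psi(y_n')\to0$.
\end{proposition}
\begin{proof}
The last statement follows from the first by taking a test sequence with $\|z_n-\bx\|>c$ and $t_n=c/\|z_n-\bx\|$.

Replacing $S$ by $S(\cdot+\bx)$, $f$ by $f(\cdot+\bx)$, and $h$ by $(x,v)\mapsto h(x+\bx,v)-\scal\bx v$, we may assume that $\bx=0$. Let $R:=\sup_n\|y_n\|$. By \ref{F:roc}, there are $r\in\left]0,1\right[$ and $M>0$ such that $B(0,r)\subseteq\inte\dom S$ and $S(B(0,r))\subseteq B(0,M)$. Under \ref{R3}, we also arrange that $B(v,r)\subseteq\ran S$ and $S^{-1}(B(v,r))\subseteq B(0,M)$. Discarding finitely many terms, choose $\eps_n\to0$ with $\kappa(z_n)<\eps_n\le r^2$, and set $\lambda_n:=\sqrt{\eps_n}$.

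\emph{The left side.} The set $V_n:=\{v\in S0:\delta(z_n,v)<\eps_n\}$ is nonempty, and it equals $S0$ if $\star=\sharp$. It therefore suffices to find $y_n'\in\dom S$ with $y_n'-y_n\to0$ and $\sup_{v\in V_n}L(y_n',v)\to0$.

Given $v\in V_n$, take $(a,w)\in\G(S)$ with $\|a-z_n\|<\eps_n$ and $\|w-v\|<\eps_n$. Put $b:=t_na$ and $w':=v+t_n(w-v)$. Then
\begin{equation}\label{e:b}
\|b-y_n\|\le\eps_n,\qquad\|w'-v\|\le\eps_n,\qquad\|b\|\,\|w-v\|\le(R+1)\eps_n.
\end{equation}

Under \ref{R1}, let $y_n':=(1-\lambda_n)y_n$, which does not depend on $v$. We have $y_n'=(1-\lambda_n)b+\lambda_nq$, where $q:=(1-\lambda_n)(y_n-b)/\lambda_n$ has norm at most $\lambda_n\le r$. Since $b\in\dom f$ and $q\in\inte\dom f$, it follows that $y_n'\in\inte\dom f\subseteq\dom S$. Convexity and the subgradient inequality give
\[
L_f(b,v)\le t_n\big(f(a)-f(0)-\scal av\big)\le\scal b{w-v}\quad\text{and}\quad L_f(q,v)\le2M\|q\|.
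\]
Hence $L(y_n',v)\le L_f(y_n',v)\le(R+1+2M)\eps_n$.

Under \ref{R2}, $L$ is Lipschitz on bounded sets. By \eqref{e:comb} and \eqref{e:b}, $L(b,w')\le(R+1)\eps_n$. Thus $L(y_n,v)=O(\eps_n)$ uniformly in $v\in V_n$, and we take $y_n':=y_n$.

Under \ref{R3}, there is only one $v$. The point $p:=v+(1-\lambda_n)(v-w')/\lambda_n$ satisfies $\|p-v\|\le\lambda_n\le r$ and $(1-\lambda_n)w'+\lambda_np=v$. Take $q\in S^{-1}p$, so that $\|q\|\le M$, and put $y_n'':=(1-\lambda_n)b+\lambda_nq$. Since $h(0,v)=0$, convexity gives $h(b,w')\le\scal bw$, and then $h(y_n'',v)\le(1-\lambda_n)\scal bw+\lambda_n\scal qp$. Therefore
\[
L(y_n'',v)\le(1-\lambda_n)\scal b{w-v}+\lambda_n\scal q{p-v}\le(R+1+M)\eps_n.
\]
The point $y_n''$ lies in the convex hull of $\dom S$. By \ref{F:roc}, $y_n':=(1-\lambda_n)y_n''\in\inte\dom S$. Moreover, $y_n'-y_n\to0$, and $L(y_n',v)\le L(y_n'',v)$ by convexity of $L(\cdot,v)$.

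\emph{The right side.} For either value of $\star$, there are $v_n\in Sz_n$ and $(a_n,w_n)\in\G(S)$ with $\|a_n\|<\eps_n$ and $\|w_n-v_n\|<\eps_n$. In particular, $\|w_n\|\le M$.

Under \ref{R1}, let $y_n':=(1-\eps_n)y_n$. This point is $\tau z_n$ for some $\tau\in\left[0,1\right[$, so it lies in $\inte\dom f$. For every $v'\in Sy_n'$, monotonicity gives $\scal{y_n'}{v'}\le\scal{y_n'}{v_n}$. Using $f(y_n')\ge f(a_n)+\scal{y_n'-a_n}{w_n}$, we obtain
\begin{align*}
L(0,v')&\le f(0)-f(y_n')+\scal{y_n'}{v'}\\
&\le f(0)-f(a_n)+\scal{a_n}{w_n}+\scal{y_n'}{v_n-w_n}\le(2M+R)\eps_n.
\end{align*}
Hence $\psi(y_n')\to0$.

Under \ref{R2}, we have $\star=\flat$. Put $(b_n,w_n'):=(1-t_n)(a_n,w_n)+t_n(z_n,v_n)$. Then $b_n-y_n\to0$, $w_n'-w_n\to0$, and $L(b_n,w_n')\le(R+1)\eps_n$ by \eqref{e:comb}. By \eqref{e:BR}, there are $(y_n',v_n')\in\G(S)$ with $y_n'-y_n\to0$ and $v_n'-w_n\to0$. Since $L(a_n,w_n)=0$ and $L$ is Lipschitz on bounded sets, $\psi(y_n')\le L(0,v_n')\to0$.
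\end{proof}

To obtain exact proximal points, we need lower semicontinuity. Related statements appear in \cite[Section~3]{BML18}.

\begin{lemma}\label{l:lsc}
Let $B:=B(\bx,r)\subseteq\inte\dom S$. Except possibly in the right sharp case, $\psi+\iota_B$ is lsc. In the left sharp case it is also convex.
\end{lemma}
\begin{proof}
In the left sharp case, $\psi$ agrees on $B$ with a supremum of convex lsc functions. Let $\star=\flat$, and let $z_n\to z$ in $B$ with $\psi(z_n)\to\alpha<+\infty$. Choose $v_n$, in $S\bx$ on the left and in $Sz_n$ on the right, attaining the infimum that defines $\psi(z_n)$ to within $1/n$. By \ref{F:roc}, a subsequence converges weakly to some $v$, which belongs to $S\bx$ or $Sz$, respectively. As $h$ is weakly lsc and the duality products converge, $\psi(z)\le\alpha$.
\end{proof}

The next result says that a generic linear perturbation detects the worst minimizing sequence.

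\begin{proposition}[Generic linear perturbations]\label{p:baire}
Let $g\colon X\to[0,+\infty]$ be lsc, with bounded domain and $g(0)=0$. Suppose that $g(z_n)\to0$ implies $z_n\rightharpoonup0$, and let
\[
\rho:=\sup\Big\{\limsup_{n\to\infty}\|z_n\|:g(z_n)\to0\Big\}.
\]
Then there is a dense $G_\delta$ set $U\subseteq X^*$ such that, for $u\in U$ and rational $\gamma>0$, the function $\gamma^{-1}g-\scal\cdot u$ has a unique minimizer $z_\gamma(u)$, and
\[
\limsup_{\QQ\ni\gamma\downarrow0}\|z_\gamma(u)\|=\rho.
\]
\end{proposition}
\begin{proof}
The function $g^*$ is nonnegative, convex, and Lipschitz. Let $F$ be the dense $G_\delta$ set given by \ref{F:asp}. If $p\in F$, a minimizing sequence of $g-\scal\cdot p$ consists of $\eps_n$-subgradients of $g^*$ at $p$ with $\eps_n\to0$. It therefore converges to $\nabla g^*(p)$, which is the unique minimizer because $g$ is lsc. Thus, for $u$ in the dense $G_\delta$ set $U_0:=\bigcap_{\gamma\in\QQ,\,\gamma>0}\gamma^{-1}F$, we have $z_\gamma(u)=\nabla g^*(\gamma u)$. Since $g(z_\gamma(u))\le\gamma\scal{z_\gamma(u)}u\to0$, the upper limit in the statement is at most $\rho$. This finishes the proof if $\rho=0$.

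For rational $c\in\left]0,\rho\right[$ and integers $k\ge1$, let $O_{c,k}$ be the set of $u\in X^*$ such that
\[
g^*(\gamma u)-g^*(p)>c\|\gamma u-p\|\quad\text{for some }p\in X^*\text{ and some }\gamma\in\QQ\cap\left]0,1/k\right[.
\]
This set is open. If $u\in O_{c,k}\cap U_0$, the inequality $g^*(\gamma u)-g^*(p)\le\scal{z_\gamma(u)}{\gamma u-p}$ shows that $\|z_\gamma(u)\|>c$ for some rational $\gamma<1/k$. By Baire's theorem, $U:=U_0\cap\bigcap_{c,k}O_{c,k}$ has the required properties, provided that each $O_{c,k}$ is dense.

Fix $u_0\in X^*$ and $\eta>0$. We first show that
\begin{equation}\label{e:gat}
g^*(\gamma u_0)/\gamma\to0\quad\text{as}\quad\gamma\downarrow0.
\end{equation}
Choose $x_\gamma\in\dom g$ with $\scal{x_\gamma}{u_0}-g(x_\gamma)/\gamma\ge g^*(\gamma u_0)/\gamma-\gamma\ge-\gamma$. As $\dom g$ is bounded, $g(x_\gamma)\to0$, and so $x_\gamma\rightharpoonup0$. Then $0\le g^*(\gamma u_0)/\gamma\le\scal{x_\gamma}{u_0}+\gamma\to0$.

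Now take $c'\in\left]c,\rho\right[$ and $(z_n)$ with $g(z_n)\to0$ and $\|z_n\|\ge c'$. Choose unit vectors $q_n\in X^*$ with $\scal{z_n}{q_n}=\|z_n\|$, and put $u_n:=u_0+\eta q_n$. By \eqref{e:gat}, we can fix a rational $\gamma\in\left]0,1/k\right[$ with $g^*(\gamma u_0)<\gamma\eta(c'-c)$. Since $z_n\rightharpoonup0$,
\[
g^*(\gamma u_n)\ge\gamma\scal{z_n}{u_0}+\gamma\eta c'-g(z_n)\longrightarrow\gamma\eta c'.
\]
For large $n$, we thus have $g^*(\gamma u_n)-g^*(\gamma u_0)>c\gamma\eta=c\|\gamma u_n-\gamma u_0\|$. So $u_n\in O_{c,k}$ and $\|u_n-u_0\|=\eta$, which proves density.
\end{proof}

\section{Asymptotic behaviour properties}\label{s:asym}

We keep the notation $\beta=\lim_{\gamma\downarrow0}e_\gamma$. Apart from the convergence of $s_\gamma$ itself, the conclusion of \cite[Theorems~4.1(iii) and 4.2(iii)]{BDL21} is
\begin{equation}\label{e:C}
e_\gamma\uparrow\theta(\bx),\qquad\theta(s_\gamma)\to\theta(\bx),\qquad\gamma^{-1}\psi(s_\gamma)\to0\qquad\text{as}\quad\gamma\downarrow0.
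\end{equation}

\begin{theorem}[Weak convergence as $\gamma\downarrow0$]\label{t:weak}
In \ref{t:w1}--\ref{t:w3}, let $\theta$ be weakly lsc, with $\theta+\mu^{-1}\psi$ coercive for some $\mu>0$. Such a $\theta$ is prox-bounded; let $(s_\gamma)$ be any approximate proximal path.
\begin{enumerate}
\item\label{t:w1} The path is bounded for small $\gamma$, and each of its weak sequential cluster points $z$ as $\gamma\downarrow0$ satisfies $z\in Z$ and $\theta(z)\le\beta$. If $Z\cap\dom\theta=\{\bx\}$, then $s_\gamma\rightharpoonup\bx$ and \eqref{e:C} holds.
\item\label{t:w2} In the left sharp case, $\beta=\min\{\theta(z):S\bx\subseteq Sz\}$, and each such cluster point attains this minimum.
\item\label{t:w3} If $\psi$ is regular and $\theta$ is real-valued and uniformly continuous on bounded sets, then
\[
\beta=\inf\Big\{\liminf_{n\to\infty}\theta(z_n):(z_n)\text{ is a bounded test sequence}\Big\}.
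\]
\item\label{t:w4} If $\psi$ is regular, then $e_\gamma\uparrow\theta(\bx)$ for every continuous coercive convex $\theta\colon X\to\RR$ if and only if $Z=\{\bx\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By weak sequential compactness, $\theta$ is bounded below on balls. Together with coercivity, this gives $e_\mu>-\infty$.

\ref{t:w1}: For small $\gamma$, we have $\theta(s_\gamma)+\mu^{-1}\psi(s_\gamma)\le\theta(\bx)+1$, which gives boundedness. Suppose that $\gamma_n\to0$ and $s_{\gamma_n}\rightharpoonup z$. By Lemma~\ref{l:pen}, $(s_{\gamma_n})$ is a test sequence and $\theta(z)\le\lim_n\theta(s_{\gamma_n})=\beta\le\theta(\bx)$. If $Z\cap\dom\theta=\{\bx\}$, it follows that $z=\bx$ and $\beta=\theta(\bx)$. Hence $s_\gamma\rightharpoonup\bx$, and Lemma~\ref{l:pen} gives \eqref{e:C}.

\ref{t:w2}: By Proposition~\ref{p:Z}\ref{p:Z1}, $e_\gamma\le\theta(z)$ for all $z\in Z$ and all $\gamma$. Now apply \ref{t:w1}.

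\ref{t:w3}: The sequence $(s_{1/n})$ shows that the infimum is at most $\beta$. Conversely, let $(z_n)$ be a bounded test sequence, and apply Proposition~\ref{p:transfer} with $t_n=1$. For each $\gamma$,
\[
e_\gamma\le\liminf_{n\to\infty}\big(\theta(y_n')+\gamma^{-1}\psi(y_n')\big)=\liminf_{n\to\infty}\theta(z_n).
\]

\ref{t:w4}: Sufficiency is part of \ref{t:w1}. Suppose that a test sequence $(z_n)$ converges weakly to $z\ne\bx$. Take a ball $B$ containing $\bx$ and the sequence, and $u\in X^*$ with $\scal{z-\bx}u=-1$. The function $\theta:=\scal{\cdot-\bx}u+\dist(\cdot,B)^2$ is convex, coercive, and Lipschitz on bounded sets. By \ref{t:w3}, $\beta\le-1<0=\theta(\bx)$.
\end{proof}

In view of Proposition~\ref{p:Z}\ref{p:Z1}, part \ref{t:w1} contains \cite[Theorem~4.1(iii)]{BDL21}, without its domain condition. Part \ref{t:w2} identifies the limit when strict monotonicity is dropped. We turn to norm convergence.

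\begin{theorem}[Norm convergence as $\gamma\downarrow0$]\label{t:norm}
\leavevmode
\begin{enumerate}
\item\label{t:n1} For every prox-bounded $\theta$ and every approximate proximal path,
\[
\limsup_{\gamma\downarrow0}\|s_\gamma-\bx\|\le\omega.
\]
If $\omega=0$ and $\theta$ is lsc at $\bx$, then $s_\gamma\to\bx$ in norm and \eqref{e:C} holds. On the left, if $\omega<+\infty$, every $\theta\in\Gamma_0(X)$ is prox-bounded.
\item\label{t:n2} If $\psi$ is regular, then $e_\gamma\uparrow\theta(\bx)$ for every lsc prox-bounded $\theta$ if and only if $\omega=0$.
\item\label{t:n3} Suppose that $\psi$ is regular and $Z=\{\bx\}$. Let $r>0$ and $B:=B(\bx,r)\subseteq\inte\dom S$. In the right sharp case, assume also that $\psi+\iota_B$ is lsc. Then, for all $u$ in a dense $G_\delta$ subset of $X^*$, the objective $\theta:=\iota_B-\scal\cdot u$ has $P_\gamma=\{s_\gamma\}$ for every rational $\gamma>0$, and
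\begin{equation}\label{e:exact}
\limsup_{\QQ\ni\gamma\downarrow0}\|s_\gamma-\bx\|=\min\{\omega,r\}.
\end{equation}
In the left sharp case, $P_\gamma\ne\varnothing$ for all $\gamma>0$, and \eqref{e:exact} holds along real $\gamma$ for every selection.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:n1}: By Lemma~\ref{l:pen}, $(s_{\gamma_n})$ is a test sequence whenever $\gamma_n\to0$. This proves the bound. If $\omega=0$ and $\theta$ is lsc at $\bx$, then $\theta(\bx)\le\lim\theta(s_\gamma)=\beta\le\theta(\bx)$, and \eqref{e:C} follows.

For the last claim, fix $R>\omega$. By the definition of $\omega$, we have $c:=\inf\{\kappa(y):\|y-\bx\|=R\}>0$. Let $\|z-\bx\|\ge R$, $t:=R/\|z-\bx\|$, and $y:=\bx+t(z-\bx)$. For every $v\in S\bx$, convexity gives $\delta(y,v)^2\le L(y,v)\le tL(z,v)$. Hence $\psi(z)\ge c^2\|z-\bx\|/R$. As $\theta\in\Gamma_0(X)$ has a continuous affine minorant, $e_\mu>-\infty$ for small $\mu$.

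\ref{t:n2}: Sufficiency is part of \ref{t:n1}. If $0<c<\omega$, take $\theta:=-\min\{\|\cdot-\bx\|,c\}$. Proposition~\ref{p:transfer} gives $e_\gamma=-c<\theta(\bx)$ for every $\gamma$.

\ref{t:n3}: The function $g:=(\psi+\iota_B)(\bx+\cdot)$ is lsc by Lemma~\ref{l:lsc} or by assumption. If $g(z_n)\to0$, then $(\bx+z_n)$ is a bounded test sequence, so $z_n\rightharpoonup0$. Thus Proposition~\ref{p:baire} applies, and $\rho\le\min\{\omega,r\}$. If $0<c<\min\{\omega,r\}$, the sequence in the last statement of Proposition~\ref{p:transfer} eventually lies in $B$, which shows that $\rho\ge c$. Therefore $\rho=\min\{\omega,r\}$, and \eqref{e:exact} holds with $s_\gamma=\bx+z_\gamma(u)$.

In the left sharp case, $\theta+\gamma^{-1}\psi$ belongs to $\Gamma_0(X)$ and has bounded domain, so $P_\gamma\neq\varnothing$. Along real $\gamma$, the upper limit is at most $\min\{\omega,r\}$ by \ref{t:n1} and the inclusion $P_\gamma\subseteq B$.
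\end{proof}

In the setting of \ref{t:n3}, there is a dichotomy. Either the proximal points converge in norm for \emph{every} prox-bounded objective, or they fail to do so for a \emph{generic} linear objective on $B$. Under \ref{R3}, Proposition~\ref{p:Z}\ref{p:Z2} shows that the first alternative holds exactly when $S^{-1}$ is norm continuous at $v$. In that case, both the alternative and the error \eqref{e:exact} are the same for all $h\in\HH(S)$. The modulus $m_v$ also governs the speed of convergence.

\begin{theorem}[Rate of convergence on the left]\label{t:rate}
Consider the left sharp case, and let $v\in S\bx$ and $\gamma,\ell>0$.
\begin{enumerate}
\item\label{t:r1} If $\theta\ge\theta(\bx)-\ell\|\cdot-\bx\|$, then
\[
0\le\theta(\bx)-e_\gamma\le\ell\,m_v(\gamma\ell)\quad\text{and}\quad\|s-\bx\|\le2m_v(2\gamma\ell)\ \text{ for all }s\in P_\gamma.
\]
\item\label{t:r2} If \ref{R1} holds and $S\bx=\{v\}$, then the supremum of $\theta(\bx)-e_\gamma$ over linear $\theta$ of norm $\ell$ is at least $\frac\ell2m_v(\gamma\ell/2)$.
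\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:r1}: Suppose that $m_v(t)<+\infty$. The set $B(v,t)\cap\ran S$ contains $v$, and it is closed by reflexivity and demiclosedness. Its intersection with the open ball is open by \ref{F:roc} for $S^{-1}$. By connectedness, $B(v,t)\subseteq\ran S$. Given $z\in X$, choose $p$ with $\|p\|=t$ and $\scal{z-\bx}p=t\|z-\bx\|$, and take $a\in S^{-1}(v+p)$. By \eqref{e:fitz},
\[
\psi(z)\ge L(z,v)\ge\scal{z-a}p\ge t\|z-\bx\|-t\,m_v(t).
\]
The resulting bound is trivial if $m_v(t)=+\infty$. The choice $t=\gamma\ell$ gives the first estimate. The choice $t=2\gamma\ell$ gives the second, because $\psi(s)\le\gamma(\theta(\bx)-\theta(s))\le\gamma\ell\|s-\bx\|$.

\ref{t:r2}: Let $(z,w)\in\G(S)$ with $\|w-v\|\le\gamma\ell/2$. Then $\psi(z)\le L_f(z,v)\le\scal{z-\bx}{w-v}\le\gamma\ell\|z-\bx\|/2$. Choose a linear $\theta$ of norm $\ell$ with $\theta(z)-\theta(\bx)=-\ell\|z-\bx\|$. It satisfies $\theta(\bx)-e_\gamma\ge\ell\|z-\bx\|/2$.
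\end{proof}

The bound $\ell\,m_v(\gamma\ell)$ is attained. For $S=\operatorname{Id}$ on a Hilbert space, $h=F_S$, and linear $\theta$ of norm $\ell$, we have $\psi=\frac14\|\cdot-\bx\|^2$ and $\theta(\bx)-e_\gamma=\gamma\ell^2$.

Next, we remove the dimension hypothesis from \cite[Theorem~4.2]{BDL21} at most points.

\begin{corollary}\label{c:generic}
Suppose that $S$ is strictly monotone.
\begin{enumerate}
\item\label{c:g1} There is a dense $G_\delta$ subset $G$ of $\inte\dom S$, depending only on $S$, with the following property. For every $\bx\in G$, on either side, for all $\star$ and $h$, and for every weakly lsc $\theta$ such that $\theta+\mu^{-1}\psi$ is coercive for some $\mu>0$, each approximate proximal path satisfies $s_\gamma\rightharpoonup\bx$ and \eqref{e:C}.
\item\label{c:g2} If $\dim X<\infty$ and $\bx\in\inte\dom S$, then $s_\gamma\to\bx$ and \eqref{e:C} hold for every prox-bounded $\theta$ that is lsc at $\bx$.
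\end{enumerate}
\end{corollary}
\begin{proof}
The hypothesis of Proposition~\ref{p:Z}\ref{p:Z3} holds on the set given by \ref{F:gen}. When $\dim X<\infty$, it holds throughout $\inte\dom S$ by \ref{F:roc}. Strict monotonicity then gives $Z=\{\bx\}$ and $\omega=0$, respectively. Apply Theorems~\ref{t:weak}\ref{t:w1} and \ref{t:norm}\ref{t:n1}.
\end{proof}

For subdifferentials, our conditions take a familiar form. Given $f\in\Gamma_0(X)$ and $z\in\dom f$, put
\[
\Delta(z):=f(\bx)+f(z)-2f\Big(\frac{\bx+z}2\Big).
\]
We call $f$ \emph{locally uniformly convex} at $\bx$ if $\Delta(z_n)\to0$ implies $z_n\to\bx$. We call it \emph{weakly locally uniformly convex} at $\bx$ if every bounded sequence with $\Delta(z_n)\to0$ converges weakly to $\bx$. When $\partial f(\bx)=\{v\}$ and $\bx\in\inte\dom f$, it is \emph{totally convex} at $\bx$ if $L_f(z_n,v)\to0$ implies $z_n\to\bx$.

\begin{corollary}\label{c:sub}
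Suppose that \ref{R1} holds and $\bx\in\inte\dom f$.
\begin{enumerate}
\item\label{c:s1} $\fenv^{\star,h}_{\gamma,\theta}(\bx)\uparrow\theta(\bx)$ for every continuous coercive convex $\theta\colon X\to\RR$ if and only if $f$ is weakly locally uniformly convex at $\bx$.
\item\label{c:s2} $\fenv^{\star,h}_{\gamma,\theta}(\bx)\uparrow\theta(\bx)$ for every lsc prox-bounded $\theta$ if and only if $f$ is locally uniformly convex at $\bx$.
\item\label{c:s3} If $\partial f(\bx)=\{v\}$, then $\benv^{\star,h}_{\gamma,\theta}(\bx)\uparrow\theta(\bx)$ for every lsc prox-bounded $\theta$ if and only if $f$ is totally convex at $\bx$.
\end{enumerate}
The condition in \ref{c:s1} is equivalent to $Z=\{\bx\}$, and those in \ref{c:s2} and \ref{c:s3} to $\omega=0$, on the respective side.
\end{corollary}
\begin{proof}
By Theorems~\ref{t:weak}\ref{t:w4} and \ref{t:norm}\ref{t:n2}, it suffices to prove the last sentence. Since $Z$ and $\omega$ do not depend on $h$, we may take $h=f\oplus f^*$.

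\ref{c:s1} and \ref{c:s2}: Let $z\in\dom f$ and $y:=(\bx+z)/2\in\inte\dom f$. For $w\in\partial f(y)$, the inequality $f(z)-f(y)\ge\scal{y-\bx}w$ gives $L_f(\bx,w)\le\Delta(z)$. For $w\in\partial f(z)$, the inequality $f(y)\ge f(z)+\frac12\scal{\bx-z}w$ gives $\Delta(z)\le L_f(\bx,w)$. Hence, on the right,
\[
\psi\Big(\frac{\bx+z}2\Big)\le\Delta(z)\le\psi(z).
\]
If $\Delta(z_n)\to0$, the midpoints therefore form a test sequence. So $Z=\{\bx\}$ and $\omega=0$ imply the respective convexity properties. Conversely, if $Z\ne\{\bx\}$ (respectively, $\omega>0$), Proposition~\ref{p:transfer} gives a bounded sequence with $\Delta(y_n')\le\psi(y_n')\to0$ that does not converge to $\bx$ weakly (respectively, in norm).

\ref{c:s3}: By \eqref{e:BR}, every sequence with $L_f(z_n,v)\to0$ is a left test sequence, so $\omega=0$ implies total convexity. The converse again follows from Proposition~\ref{p:transfer}.
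\end{proof}

For $h=f\oplus f^*$, sufficiency in \ref{c:s3} is the customary use of total convexity (compare \cite{BR06,CKS12}), and we claim no novelty for it.

\subsection*{Examples in infinite dimensions}

Let $\mathcal F(X)$ be the class of continuous, strictly convex, G\^ateaux differentiable, supercoercive functions $f\colon X\to\RR$. These are Legendre functions, and their gradients are strictly monotone and surjective.

A norm has the \emph{Kadec--Klee property} if $z_n\rightharpoonup z$ and $|z_n|\to|z|$ imply $z_n\to z$. It is \emph{weakly locally uniformly rotund} (WLUR) if $|z_n|=|z|=1$ and $|z+z_n|\to2$ imply $z_n\rightharpoonup z$. De Bernardi and Somaglia \cite{DS23} proved that every separable infinite-dimensional Banach space has an equivalent norm that is strictly convex, G\^ateaux smooth, and Kadec--Klee, but not WLUR.

Let $\dim X=\infty$. By \cite{Lin66}, $X$ is a topological direct sum $X_0\oplus X_1$ with $X_0$ separable and infinite-dimensional. Give $X_0$ the norm of \cite{DS23}. Give $X_1$ a locally uniformly rotund and smooth norm, which every reflexive space admits \cite[Chapter~VII]{DGZ93}. Then $|x|^2:=|x_0|^2+|x_1|^2$ defines an equivalent norm on $X$ that is strictly convex, G\^ateaux smooth, and Kadec--Klee, but not WLUR. We use this norm in the next two examples.

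\begin{example}[Left proximal points that do not converge in norm]\label{x:left}
Let $(u_k)$ be dense in the unit ball of $X_0^*$, and set
\[
f(x):=\big(\max\{|x_0|-1,0\}\big)^2+\sum_{k\ge1}2^{-k}\scal{x_0}{u_k}^2+|x_1|^2.
\]
Then $f\in\mathcal F(X)$. Take $S=\nabla f$ and $\bx=0$, so that \ref{R3} holds and $Z=\{0\}$. Since $X_0$ is reflexive and infinite-dimensional, it contains unit vectors $z_n\rightharpoonup0$. By dominated convergence,
\[
|\nabla f(z_n)|\le\sum_{k\ge1}2^{1-k}|\scal{z_n}{u_k}|\to0.
\]
As $\nabla f(0)=0$, we get $\omega\ge1$. By Theorems~\ref{t:weak}\ref{t:w1} and \ref{t:norm}\ref{t:n3}, for \emph{every} $h\in\HH(\nabla f)$ and generic $u$, the left proximal points of $\iota_{B(0,1)}-\scal\cdot u$ satisfy $s_\gamma\rightharpoonup0$ and $\limsup_{\gamma\downarrow0}|s_\gamma|=1$.
\end{example}

\begin{example}[Right envelopes with the wrong limit]\label{x:right}
Let $f:=\frac12|\cdot|^2\in\mathcal F(X)$ and $S=\nabla f$, and let $h\le f\oplus f^*$. There are unit vectors $\bx,z_n$ with $|\bx+z_n|\to2$ and $z_n\not\rightharpoonup\bx$. Then $\Delta(z_n)=1-\frac14|\bx+z_n|^2\to0$. By Corollary~\ref{c:sub}\ref{c:s1}, some continuous coercive convex $\theta$ satisfies
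\[
\sup_{\gamma>0}\fenv^{\star,h}_{\gamma,\theta}(\bx)<\theta(\bx).
\]
The distance is finite, and it is lsc in its second variable by Lemma~\ref{l:lsc}, since $S$ is point-to-point. So all the assumptions on $S$, $h$, and $\theta$ in \cite[Theorem~4.2]{BDL21} hold.

For the same $f$, the left defect vanishes at every point $x$. Indeed, if $\nabla f(y_n)\to\nabla f(x)$, then $|y_n|\to|x|$, and $y_n\rightharpoonup x$ by demiclosedness and strict monotonicity. The Kadec--Klee property gives $y_n\to x$. Thus norm convergence everywhere on the left does not imply convergence of the envelopes on the right.
\end{example}

\begin{example}[A dense exceptional set]
Construct $|\cdot|$ and $\bx$ as in Example~\ref{x:right} on $H=\ell^2$. On the Hilbert space $\ell^2(H)$, define $f(x):=\sum_{j\ge1}2^{-j}|\bx+x_j|^2$. This function is continuous and strictly convex, and it is G\^ateaux differentiable by dominated convergence. If $x_j=0$ for some $j$, then replacing that coordinate by $z_n-\bx$ shows that $f$ is not weakly locally uniformly convex at $x$. Such points are dense. By Corollary~\ref{c:sub}\ref{c:s1}, the set $G$ in Corollary~\ref{c:generic}\ref{c:g1} cannot in general be chosen open.
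\end{example}

Corollary~\ref{c:generic}\ref{c:g2} and Examples~\ref{x:left} and \ref{x:right} together prove the following characterization, which concerns classical Bregman distances.

\begin{corollary}
For a reflexive Banach space $X$, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $X$ is finite-dimensional.
\item For all $f\in\mathcal F(X)$, coercive $\theta\in\Gamma_0(X)$, and $\bx\in\dom\theta$, the left Bregman proximal points converge to $\bx$ in norm as $\gamma\downarrow0$.
\item For all $f\in\mathcal F(X)$ and continuous coercive convex $\theta\colon X\to\RR$, the right Bregman envelopes converge pointwise to $\theta$ as $\gamma\downarrow0$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{s:concl}

For regular distances, the graph of $S$ alone decides whether generalized Bregman envelopes and proximity operators converge as $\gamma\downarrow0$. The condition $Z=\{\bx\}$ characterizes the weak theory, and $\omega=0$ characterizes the strong one. Strict monotonicity gives the first condition at every point for the left sharp distance. On the right, it does so on a dense $G_\delta$ subset of $\inte\dom S$, whose complement may be dense.

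Our sufficient conditions apply to every representative and every point of $\dom S$, whereas the converses use Definition~\ref{d:reg}. We leave open what the exact conditions are at boundary points of $\dom S$, and on the right for representatives satisfying neither \ref{R1} nor \ref{R2}.

\end{document}
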